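# Kernel estimators of regression functions when the kernel is chosen from the data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the Nadaraya-Watson estimator when the whole kernel function, as well as the window width $\gamma$, is an arbitrary function of the sample. The kernel must lie under a fixed polynomial envelope, and its gradient under $L$ times that envelope, where $L$ may grow. For i.i.d. data with finite variance, positive conditional variance, and $k$ regressors that have a density, we show that the studentized estimator, centered at the smoothed regression function, is asymptotically standard normal outside a set of points of vanishing probability, provided $\gamma^k\log L\to0$ and $n(\gamma/L)^k\to\infty$ in probability. The logarithmic condition is sharp, as is its counterpart for shrinking neighborhoods of a point, and exceptional points cannot be avoided. With a design-dependent centering, the limit theorems extend to weakly dependent stationary time series with martingale difference errors.

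## 1 Introduction

In applied work a kernel regression estimator is tuned on the same data from which it is computed. Most of its distribution theory, however, treats the kernel and the window width as given. Bierens (1987) proves pointwise asymptotic normality of the estimator of Nadaraya (1964) and Watson (1964) for i.i.d. data and for time series. He also allows the kernel to depend on the sample variance matrix of the regressors, and he leaves open what happens under cross-validation.

Later work has weakened the conditions on the regressors considerably; see Schafgans and Zinde-Walsh (2026). Boente and Fraiman (1995), Li and Li (2010), and Martins-Filho and Saraiva (2012) admit a random window width that is asymptotically equivalent to a nonrandom sequence. For unrestricted choices of the window width within a range, Einmahl and Mason (2005) prove consistency. Armstrong and Kolesár (2018) show that such choices can invalidate normal critical values at a given point, and they supply larger ones. In all these results the shape of the kernel is fixed in advance.

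In this paper the data may determine the kernel itself, by any rule, and the selected kernel need not converge. Let $\hat\gamma$ be the selected window width, and let $\hat L\ge e$ measure the steepness of the selected kernel relative to a fixed envelope (Definition 2.1.3). Such a kernel can have of the order of $\hat L^k$ free parameters. Let $\Delta_n(x)$ be the Kolmogorov distance between the standard normal law and the law of the centered and studentized estimator at $x$. For i.i.d. data with finite variance, positive conditional variance, and regressor density $h$, our main result is that

$$\hat\gamma^k\log\hat L\to0\ \text{ and }\ n(\hat\gamma/\hat L)^k\to\infty\ \text{ in probability}\quad\Longrightarrow\quad\int\Delta_n(x)h(x)\,dx\to0. \tag{1.1}$$

For bounded $\hat L$ these are the classical conditions on the window width. We also prove a local version: around a regular point, $\Delta_n$ is small on average over any shrinking cube whose volume is large relative to $\hat\gamma^k\log\hat L$. In both versions the logarithmic condition is sharp.

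The logarithm is the main point. There are about $\hat\gamma^{-k}$ disjoint windows, so a union bound over the possible kernels would require $\hat\gamma^k\hat L^k\to0$. With one regressor and $\hat\gamma=n^{-1/5}$, that allows $o(n^{1/5})$ fitted parameters, whereas (1.1) allows $o(n^{4/5})$.

A related question arises in projection pursuit. All projections of $N$ independent standard normal vectors in $R^d$ look normal when $d/N\to0$, and this fails when $d$ is proportional to $N$. See Diaconis and Freedman (1984), Bickel, Kur, and Nadler (2018), and Montanari and Zhou (2022). Our Lemma 2.2.1 shows that for convolutions $d$ may be replaced by $\log d$. Uniform bounds for quadratic functionals of random convolutions are known from compressed sensing (Krahmer, Mendelson, and Rauhut 2014), where sorting coefficients by size is also a familiar device. Here the entire distribution has to be controlled.

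Judging pointwise inference by its behavior across points goes back to Wahba (1983) and Nychka (1988); compare also Hall and Horowitz (2013). Statement (1.1) says nothing about one prescribed point, and we show that for arbitrary rules no such statement is possible. We treat only regressors that have a density. Moreover, we do not know whether $\hat L$ can be dropped from the second condition in (1.1).

Section 2 contains the limit theorems. Section 3 specializes them to i.i.d. data and deals with the bias, and Section 4 covers time series. Section 5 proves sharpness. The longer auxiliary proofs are in the Appendix.

## 2 Kernel estimators with a data-dependent kernel

### 2.1 Introduction

We write $|z|$ for the maximum norm of $z\in R^k$ and $|A|$ for the Lebesgue measure of a set $A$. Cubes have sides parallel to the axes. Let $Q=[-\frac12,\frac12)^k$, and let $\mathcal D_j$ be the partition of $Q$ into $N_j=2^{jk}$ equal cubes. The letter $C$ denotes constants that may change from line to line.

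**Assumption 2.1.1.** The process $\{(y_t,x_t)\}$ in $R\times R^k$ is strictly stationary, $Ey_t^2<\infty$, $x_t$ has a density $h$, and

$$E(y_t\mid x_t,y_{t-1},x_{t-1},y_{t-2},x_{t-2},\dots)=g(x_t)\quad\text{w.p.1.}$$

This assumption is maintained throughout. Put $u_t=y_t-g(x_t)$, $\sigma_u^2(x)=E(u_t^2\mid x_t=x)$, and $v=\sigma_u^2h$. The only further restriction on the dependence is that histograms work at some resolution $\delta_n$.

**Definition 2.1.1.** A positive sequence $\delta_n\to0$ is *admissible* if $n\delta_n^k\to\infty$ and, for $a_t=1$ and for $a_t=\min(u_t^2,M)$ with any $M>0$,

$$\sup_I\frac{E\left|n^{-1}\sum_{t=1}^na_t1_I(x_t)-Ea_11_I(x_1)\right|}{P(x_1\in I)+|I|}\to0, \tag{2.1.1}$$

where $I$ ranges over the cubes with side in $[\delta_n/2,\delta_n]$.

This condition is verified in Sections 3 and 4.

**Definition 2.1.2.** A point $x_0$ with $0<v(x_0)<\infty$ is *regular* if the averages of

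$$|h-h(x_0)|,\qquad |v-v(x_0)|,\qquad [g-g(x_0)]^2h$$

over $\{|x-x_0|\le r\}$ tend to zero as $r\downarrow0$, and

$$\lim_{M\to\infty}\limsup_{r\downarrow0}\ r^{-k}E\left[u_1^21(u_1^2>M,\ |x_1-x_0|\le r)\right]=0. \tag{2.1.2}$$

By Lebesgue's differentiation theorem, almost every point of $\{v>0\}$ is regular. Under Assumption 2.2.1 of Bierens (1987), every such point is regular. Since $h$, $v$, and $[g-g(x_0)]^2h$ are integrable, their averages over $\{|x-x_0|\le r\}$ are bounded over all $r>0$ when $x_0$ is regular.

**Definition 2.1.3.** Fix a constant $c_0$. For $L\ge e$, let $\mathcal K(L)$ be the class of Lipschitz functions $K$ on $R^k$ such that

$$\int K(z)\,dz=1,\qquad |K(z)|\le\frac{c_0}{(1+|z|)^{k+3}},\qquad|\nabla K(z)|\le\frac{c_0L}{(1+|z|)^{k+3}}\ \text{ a.e.} \tag{2.1.3}$$

A *selection rule* is a sequence of measurable functions $(\hat K,\hat\gamma,\hat L)$ of the sample such that $\hat\gamma>0$, $\hat L\ge e$, and $P[\hat K\in\mathcal K(\hat L)]\to1$.

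Kernels may be asymmetric and may take negative values. Note that (2.1.3) bounds $\int K^2$ away from zero and infinity, uniformly in $L$. For suitable $c_0$, the class $\mathcal K(L)$ contains all continuous piecewise multilinear kernels supported on $[-1,1]^k$ with mesh $1/L$ and values bounded by a given constant.

Writing $K_t=\hat K[(x-x_t)/\hat\gamma]$, define

$$\hat g(x)=\frac{\sum y_tK_t}{\sum K_t},\qquad\bar g(x)=\frac{\sum g(x_t)K_t}{\sum K_t},\qquad\hat s(x)^2=\frac{\sum[y_t-\hat g(x)]^2K_t^2}{(\sum K_t)^2}, \tag{2.1.4}$$

where the sums run over $t=1,\dots,n$. Let

$$T_n(x)=\frac{\hat g(x)-\bar g(x)}{\hat s(x)},\qquad\Delta_n(x)=\sup_r\left|P[T_n(x)\le r]-\Phi(r)\right|. \tag{2.1.5}$$

Here $\Phi$ is the standard normal distribution function, and a ratio with zero denominator is set to zero.

### 2.2 Preliminaries

We begin with the Gaussian problem to which everything will be reduced. Put $e_\omega(z)=\exp(2\pi i\omega'z)$ for $\omega\in Z^k$, and let $\Lambda=-\Lambda$ be a finite subset of $Z^k$.

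Let $\xi_{p,\omega}$, for $p=1,\dots,N$ and $\omega\in\Lambda$, be the Fourier coefficients of $N$ independent real white noises on the unit torus. Thus $\xi_{p,-\omega}=\bar\xi_{p,\omega}$, and otherwise the variables are independent. They are standard real normal for $\omega=0$ and standard complex normal for $\omega\ne0$. For a vector $a$ with $a_{-\omega}=\bar a_\omega$, define the real function

$$F_a(p,z)=\sum_{\omega\in\Lambda}a_\omega\xi_{p,\omega}e_\omega(z)\qquad\text{on }\Omega=\{1,\dots,N\}\times[0,1)^k.$$

Let $\langle\cdot\rangle$ denote the average over $\Omega$. We use $\|\cdot\|$ both for the corresponding $L^2$ norm and for the Euclidean norm of coefficient vectors.

**Lemma 2.2.1.** *Let $3\le N\le d\le e^N$, and let $\Lambda$ have at most $d$ elements. Let $f$ be a nonrandom measurable complex function on $\Omega$ with $|f|\le1$. For every $\kappa>0$, with probability at least $1-C/d$,*

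$$\sup_{\|a\|\le\kappa}\left|\left\langle f\left(e^{iF_a}-e^{-\|a\|^2/2}\right)\right\rangle\right|\le C\sqrt{\frac{\log d}{N}}, \tag{2.2.1}$$

*where $C$ depends only on $\kappa$.*

We use two facts about a standard normal vector $\zeta$. First, if $\Psi$ has Lipschitz constant $\sigma$, then

$$P\left[\Psi(\zeta)>E\Psi(\zeta)+\sigma\sqrt{2q}\right]\le e^{-q}. \tag{2.2.2}$$

See Boucheron, Lugosi, and Massart (2013, Theorem 5.6). Second, for locally Lipschitz $\Psi$ and $q\ge2$, the Maurey-Pisier inequality (Pisier 1986, Theorem 2.2) gives

$$\left(E|\Psi(\zeta)-E\Psi(\zeta)|^q\right)^{1/q}\le C\sqrt q\,\left(E\|\nabla\Psi(\zeta)\|^q\right)^{1/q}. \tag{2.2.3}$$

*Proof.* Put $\ell=\log d$ and $\epsilon=\sqrt{\ell/N}$, so that $\ell\ge1$ and $\epsilon\le1$. There are four steps.

*Step 1: rounding.* Since $E\exp(|\xi_{p,\omega}|^2/4)\le\sqrt2$, we have $P(\sum_p|\xi_{p,\omega}|^2>10N)\le e^{-2N}$. Hence, with probability at least $1-1/d$,

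$$\|F_c\|\le\sqrt{10}\,\|c\|\quad\text{for all }c. \tag{2.2.4}$$

Round the real and imaginary parts of $a$ toward zero, to multiples of $1/d$. This moves $a$ by at most $\sqrt{2/d}\le\sqrt2\epsilon$. By (2.2.4) it suffices to treat rounded vectors.

*Step 2: sorting the frequencies.* Rank the pairs $\{\omega,-\omega\}$ by decreasing $|a_\omega|$. Let $I_s$ be the union of the pairs with ranks in $[2^s,2^{s+1})$, where $0\le s\le S\le\log_2d$. Put $a^s=a1_{I_s}$ and $\alpha_s=2^{s/2}\max_{I_s}|a_\omega|$. Because of the ordering,

$$\|a^s\|\le\sqrt2\,\alpha_s,\qquad\sum_s\alpha_s^2\le2\kappa^2. \tag{2.2.5}$$

Write $F_s=F_{a^s}$ and $f_s=f\exp[i(F_0+\dots+F_{s-1})]$, with $f_0=f$. Telescoping gives

$$f\left(e^{iF_a}-e^{-\|a\|^2/2}\right)=\sum_s\exp\Big(-\tfrac12\sum_{r>s}\|a^r\|^2\Big)f_s\left(e^{iF_s}-e^{-\|a^s\|^2/2}\right).$$

It therefore suffices to bound $\sum_s|R_s|+\sum_s|\langle f_sF_s\rangle|$, where

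$$R_s=\left\langle f_s\left(e^{iF_s}-iF_s-e^{-\|a^s\|^2/2}\right)\right\rangle.$$

Call $(I_0,a^0,\dots,I_{r-1},a^{r-1})$ a history of length $r$. The number of such histories is at most

$$[d(2\kappa d+1)^2]^{2^r}\le\exp(C_12^r\ell).$$

Put $q_r=(C_1+3)2^r\ell$. For each history of length $r$ we shall discard at most $2S+3$ events, each of probability at most $e^{-q_r}$. The total probability discarded is then at most $C/d$.

*Step 3: the terms $R_s$.* Fix a history of length $s+1$. Then $F_s$ is independent of $f_s$, and each value of $F_s$ is $N(0,\|a^s\|^2)$. Thus $E(R_s\mid f_s)=0$.

We can write $F_s=A\zeta$, where $\zeta$ is a real standard normal vector and $A$ has operator norm $\|A\|\le\alpha_s2^{-s/2}N^{-1/2}$. With $q=q_{s+1}$ we have $\sqrt q\|A\|\le C\alpha_s\epsilon$. Hence (2.2.3) gives

$$(E\|F_s\|^q)^{1/q}\le\|a^s\|+C\sqrt q\|A\|\le C\alpha_s.$$

Since $|e^{iy}-1|\le|y|$, the gradients in $\zeta$ of the real and imaginary parts of $R_s$ have norm at most $\|A\|\|F_s\|$. A second application of (2.2.3), conditionally on $f_s$, gives $(E|R_s|^q)^{1/q}\le C\alpha_s^2\epsilon$. By Markov's inequality, $|R_s|\le C\alpha_s^2\epsilon$ outside an event of probability $e^{-q}$. After discarding these events, (2.2.5) yields $\sum_s|R_s|\le C\epsilon$ for all rounded $a$.

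*Step 4: the linear terms.* Fix a history of length $r$ and an index $s\in[r,S]$. Let $\varphi$ be $f_r$ or, if $r\ge1$, $f_r-f_{r-1}$. Condition on the coefficients with frequencies in $I_0\cup\dots\cup I_{r-1}$, which determine $\varphi$.

Let $H$ be the supremum of $|\langle\varphi F_c\rangle|$ over the vectors $c$ that vanish at these frequencies and satisfy $\|c\|\le\sqrt2$ and $\max|c_\omega|\le2^{-s/2}$. We have

$$\langle\varphi F_c\rangle=\sum_\omega c_\omega Y_\omega,\qquad Y_\omega=\frac1N\sum_p\xi_{p,\omega}\int\varphi(p,z)e_\omega(z)\,dz.$$

By Bessel's inequality, the sum of $E|Y_\omega|^2$ over the remaining frequencies is at most $\|\varphi\|^2/N$. So $EH\le\sqrt2\|\varphi\|N^{-1/2}$. Moreover, $H$ is a function of the remaining normal variables with Lipschitz constant $2^{-s/2}\|\varphi\|N^{-1/2}$.

Apply (2.2.2) with $q=q_r$, discard the exceptional events, and take $c=a^s/\alpha_s$ when $\alpha_s>0$. For every rounded $a$ and all $r\le s$ we obtain

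$$|\langle\varphi F_s\rangle|\le C\alpha_s\|\varphi\|\left(N^{-1/2}+2^{(r-s)/2}\epsilon\right). \tag{2.2.6}$$

Given $s$, let $r_0\le s$ be the least $r\ge0$ with $2^{r-s}\ell\ge1$, and write

$$f_s=f_{r_0}+\sum_{r=r_0+1}^s(f_r-f_{r-1}).$$

Either $r_0=0$ or $2^{(r_0-s)/2}\epsilon\le\sqrt{2/N}$. For $r>r_0$ we have $N^{-1/2}\le2^{(r-s)/2}\epsilon$. Also $\|f_{r_0}\|\le1$, and $\|f_r-f_{r-1}\|\le\|F_{r-1}\|\le C\alpha_{r-1}$ by (2.2.4). Thus (2.2.6) implies

$$|\langle f_sF_s\rangle|\le C\alpha_s\Big(N^{-1/2}+2^{-s/2}\epsilon+\epsilon\sum_{r=1}^s2^{(r-s)/2}\alpha_{r-1}\Big).$$

By (2.2.5) and the Cauchy-Schwarz inequality, the sum over $s$ is at most $C\sqrt{(S+1)/N}+C\epsilon\le C\epsilon$. ■

Next we need a bound for approximation errors that is uniform over kernels. Let $(\beta_t,z_t)$, $t=1,\dots,n$, be random elements of $R\times R^k$ with

$$E\beta_t^2<\infty,\qquad E(\beta_t\mid z_t,\beta_{t-1},z_{t-1},\dots,\beta_1,z_1)=0. \tag{2.2.7}$$

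Let $\nu$ be the signed measure with mass $\beta_t$ at $z_t$, so that $w*\nu(z)=\sum\beta_tw(z-z_t)$. Let $\mathcal W$ be the set of functions $b^{-k/2}H(\cdot/b)$, with $b>0$ and $H$ Lipschitz, such that for some $L\ge e$

$$|H(z)|\le(1+|z|)^{-k-2},\qquad|\nabla H(z)|\le L(1+|z|)^{-k-2},\qquad b^k\log L\le1.$$

**Lemma 2.2.2.** *If (2.2.7) holds and $\sum_tE\beta_t^21(|z_t|\le r)\le\eta r^{k+1}$ for all $r\ge1$, then*

$$E\sup_{w\in\mathcal W}\int_Q|w*\nu(z)|\,dz\le C\sqrt\eta,$$

*where $C$ depends only on $k$.*

*Proof.* See Appendix. ■

Suprema of this kind are measurable, because the classes are separable under uniform convergence.

Now fix a regular point $x_0$, an admissible sequence $\delta_n$, and positive sequences $\rho_n\to0$ and $\epsilon_n\to0$. Let $g_0,h_0,v_0$ be the values of $g,h,v$ at $x_0$. We use the local coordinates

$$x=x_0+\rho_nz,\qquad x_t=x_0+\rho_nz_t,\qquad b=\gamma/\rho_n.$$

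Let $\mathcal A_n$ be the set of triples $(K,\gamma,L)$ with

$$K\in\mathcal K(L),\qquad b^k\log L\le\epsilon_n^2,\qquad L\delta_n/\gamma\le\epsilon_n, \tag{2.2.8}$$

and suppose that it is nonempty for large $n$.

**Lemma 2.2.3.** *Let $(a_t,\bar a)$ be one of $(1,h_0)$, $(u_t^2,v_0)$, and $([g(x_t)-g_0]^2,0)$. Let $H$ stand for $K$, $|K|$, or $K^2$. For every $\theta\in(0,1)$,*

$$E\sup_{\mathcal A_n}\int_{\theta Q}\left|\frac1{n\gamma^k}\sum_ta_tH\Big(\frac{z-z_t}b\Big)-\bar a\int H\right|dz\to0.$$

*Proof.* See Appendix. ■

**Lemma 2.2.4.** *Let*

$$S_n(z;K,\gamma)=\Big(n\gamma^kv_0\int K^2\Big)^{-1/2}\sum_tu_tK\Big(\frac{z-z_t}b\Big).$$

*For every real $\lambda$ and all nonrandom measurable complex functions $f_n$ with $|f_n|\le1$,*

$$E\sup_{\mathcal A_n}\left|\int_Qf_n(z)\left(e^{i\lambda S_n(z;K,\gamma)}-e^{-\lambda^2/2}\right)dz\right|\to0.$$

*Proof.* See Appendix. ■

### 2.3 Asymptotic normality

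We first give the local result.

**Theorem 2.3.1.** *Let Assumption 2.1.1 hold, let $\delta_n$ be admissible, let $x_0$ be regular, and let $\rho_n\to0$ be positive. For every selection rule such that*

$$\frac{\hat\gamma^k\log\hat L}{\rho_n^k}\to0\quad\text{and}\quad\frac{\hat L\delta_n}{\hat\gamma}\to0\quad\text{in probability}, \tag{2.3.1}$$

*we have*

$$\int_Q\Delta_n(x_0+\rho_nz)\,dz\to0. \tag{2.3.2}$$

*Proof.* Choose $\epsilon_n\to0$ so slowly that the selected triple lies in $\mathcal A_n$ with probability tending to one. Let $z$ be uniform on $Q$ and independent of the data, and put $x=x_0+\rho_nz$. The symbols $o_p$ and $O_p$ refer to the joint law of $z$ and the data.

Lemma 2.2.4 with $f_n=1$ shows that $S_n(z;\hat K,\hat\gamma)$ converges in distribution, so it is $O_p(1)$. Lemma 2.2.3, with $\theta$ arbitrarily close to 1, gives $(n\hat\gamma^k)^{-1}\sum K_t=h_0+o_p(1)$. Together with the Cauchy-Schwarz inequality it also gives $\bar g(x)=g_0+o_p(1)$. Since $n\hat\gamma^k\to\infty$ in probability, it follows that $\hat g(x)=g_0+o_p(1)$.

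Now write $y_t-\hat g(x)=u_t+[g(x_t)-g_0]+[g_0-\hat g(x)]$. Lemma 2.2.3 and Minkowski's inequality yield

$$n\hat\gamma^k\hat s(x)^2=\frac{\sigma_u^2(x_0)}{h_0}\int\hat K^2+o_p(1), \tag{2.3.3}$$

and consequently

$$T_n(x)=S_n(z;\hat K,\hat\gamma)+o_p(1). \tag{2.3.4}$$

Put $\Psi_n(x,\lambda)=e^{i\lambda T_n(x)}-e^{-\lambda^2/2}$. By (2.3.4) and Lemma 2.2.4,

$$E\left|\int_Qf_n(z)\Psi_n(x_0+\rho_nz,\lambda)\,dz\right|\to0 \tag{2.3.5}$$

for all nonrandom $f_n$ with $|f_n|\le1$. Choosing $f_n$ to cancel the argument of the complex number $E\Psi_n$, we get

$$\int_Q|E\Psi_n(x_0+\rho_nz,\lambda)|\,dz\to0\quad\text{for every }\lambda.$$

Integrate this against $e^{-|\lambda|}d\lambda$. Every subsequence then has a further subsequence along which, for almost every $z$, the characteristic function of $T_n(x_0+\rho_nz)$ tends to $e^{-\lambda^2/2}$ for almost every $\lambda$. Fourier inversion of smooth compactly supported test functions shows that this implies convergence in distribution. As $\Phi$ is continuous, $\Delta_n(x_0+\rho_nz)\to0$ along the subsequence. Bounded convergence gives (2.3.2). ■

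The global result includes asymptotic independence at several points. Let $\Delta_n(x^{(1)},\dots,x^{(M)})$ be the supremum distance between the joint distribution function of $T_n(x^{(1)}),\dots,T_n(x^{(M)})$ and that of $M$ independent standard normal variables.

**Theorem 2.3.2.** *Let Assumption 2.1.1 hold and let $\delta_n$ be admissible. For every selection rule such that*

$$\hat\gamma^k\log\hat L\to0\quad\text{and}\quad\hat L\delta_n/\hat\gamma\to0\quad\text{in probability}, \tag{2.3.6}$$

*and every $M\ge1$,*

$$\int_{\{v>0\}^M}\Delta_n(x^{(1)},\dots,x^{(M)})\prod_{l=1}^Mh(x^{(l)})\,dx^{(l)}\to0. \tag{2.3.7}$$

*Proof.* Choose $\rho_n\to0$ so slowly that (2.3.1) holds. Let $A$ be a bounded Borel subset of $\{v>0\}$. For nonrandom $f_n$ with $|f_n|\le1$,

$$\int_Af_n\Psi_n\,dx=\int_{R^k}\int_Q(1_Af_n\Psi_n)(x_0+\rho_nz)\,dz\,dx_0.$$

The expected modulus of the inner integral is at most 2, and it vanishes for $x_0$ outside a fixed bounded set. It tends to zero for almost every $x_0\in A$ by (2.3.5), and for almost every $x_0\notin A$ by Lebesgue's density theorem. Therefore

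$$\sup_{|f|\le1}E\left|\int_Af(x)\Psi_n(x,\lambda)\,dx\right|\to0. \tag{2.3.8}$$

By telescoping,

$$\prod_le^{i\lambda_lT_n(x^{(l)})}-\prod_le^{-\lambda_l^2/2}=\sum_l\Psi_n(x^{(l)},\lambda_l)V_l,$$

where $|V_l|\le1$ and $V_l$ does not depend on $x^{(l)}$. Multiply by a nonrandom function on $A^M$ bounded by 1, and integrate the $l$th term over $x^{(l)}$ first. By (2.3.8), the joint characteristic function converges to the normal one in $L^1(A^M)$.

The subsequence argument above now shows that $\Delta_n\to0$ in Lebesgue measure on $A^M$. Since $A$ is arbitrary and $\Delta_n\le1$, (2.3.7) follows. ■

Both conclusions were derived from (2.3.4) and Lemma 2.2.4 alone. Hence they hold for any other statistic that satisfies (2.3.4) at the regular points concerned.

## 3 The i.i.d. case

### 3.1 The window width and the centering

For i.i.d. data the numerator in (2.1.1) is at most

$$C\sqrt{P(x_1\in I)/n}\le C(n|I|)^{-1/2}\left[P(x_1\in I)+|I|\right]. \tag{3.1.1}$$

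So every $\delta_n\to0$ with $n\delta_n^k\to\infty$ is admissible. Letting $n\delta_n^k$ diverge slowly, we see that the second condition in (2.3.1) and (2.3.6) can be met precisely when

$$n(\hat\gamma/\hat L)^k\to\infty\quad\text{in probability}. \tag{3.1.2}$$

This proves (1.1). If $\hat\gamma=O_p(n^{-\tau})$ for some $\tau>0$, the first condition in (2.3.6) follows from (3.1.2).

We may also replace the center $\bar g$ by the population smooth

$$g_{K,\gamma}(x)=\frac{\int g(x-\gamma z)h(x-\gamma z)K(z)\,dz}{\int h(x-\gamma z)K(z)\,dz}.$$

**Theorem 3.1.1.** *For i.i.d. data, Theorems 2.3.1 and 2.3.2 hold with (3.1.2) in place of the condition involving $\delta_n$. They remain true if $\bar g$ is replaced by $g_{\hat K,\hat\gamma}$ in (2.1.5).*

*Proof.* Only the last statement needs proof. For nonrandom $(K,\gamma)$, put $K_t=K[(z-z_t)/b]$ and

$$U(\varphi)=(n\gamma^k)^{-1/2}\sum_t\left[\varphi(x_t)K_t-E\varphi(x_t)K_t\right].$$

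Whenever the denominator of $g_{K,\gamma}(x)$ is nonzero,

$$(n\gamma^k)^{-1/2}\sum_t[g(x_t)-g_{K,\gamma}(x)]K_t=U(g-g_0)-[g_{K,\gamma}(x)-g_0]\,U(1). \tag{3.1.3}$$

Symmetrize with independent random signs, and apply Lemma 2.2.2 with $\beta_t=\pm\varphi(x_t)/\sqrt{n\rho_n^k}$. This gives, for large $n$,

$$\Big(E\sup_{\mathcal A_n}\int_Q|U(\varphi)|\,dz\Big)^2\le C\sup_{r\ge1}\ \frac1r\,(r\rho_n)^{-k}\int_{|x-x_0|\le r\rho_n}\varphi^2h\,dx.$$

Since $x_0$ is regular, the right side is $O(1)$ for $\varphi=1$ and $o(1)$ for $\varphi=g-g_0$.

By Jensen's inequality, Lemma 2.2.3 also holds with the sums replaced by their expectations. Thus the denominator of $g_{\hat K,\hat\gamma}(x)$ is $h_0+o_p(1)$, and $g_{\hat K,\hat\gamma}(x)=g_0+o_p(1)$. So (3.1.3) is $o_p(1)$ at the selected triple, and (2.3.4) is preserved. ■

### 3.2 The asymptotic bias

Smoothness of $g$ and $h$ is needed only to expand the bias.

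**Assumption 3.2.1.** The data are i.i.d. For some integer $m\ge2$, the functions $h$ and $gh$ have bounded continuous derivatives up to order $m$. With probability tending to one, the moments of $\hat K$ of orders $1,\dots,m-1$ vanish and $|\hat K(z)|\le c_0(1+|z|)^{-k-m-1}$.

In multi-index notation, let

$$B_K(x)=(-1)^m\sum_{\alpha_1+\dots+\alpha_k=m}\frac{\int z^\alpha K(z)\,dz}{\alpha!}\left[\partial^\alpha(gh)(x)-g(x)\partial^\alpha h(x)\right].$$

By Taylor's theorem and dominated convergence under the common envelope,

$$g_{K,\gamma}(x)=g(x)+\gamma^m\left[B_K(x)/h(x)+o(1)\right]\quad\text{as }\gamma\to0, \tag{3.2.1}$$

uniformly over these kernels and over $x$ near a point where $h>0$. If $n\hat\gamma^{2m+k}=O_p(1)$, then (2.3.3) shows that the remainder is $o_p(\hat s)$. We thus obtain the counterpart of the normal limit in Theorem 2.2.2 of Bierens (1987).

**Corollary 3.2.1.** *Under Assumption 3.2.1, if $n\hat\gamma^{2m+k}=O_p(1)$, then Theorem 3.1.1 holds with the center $g(x)+\hat\gamma^mB_{\hat K}(x)/h(x)$.*

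The bias correction proposed by Bierens also survives the selection.

**Corollary 3.2.2.** *Let Assumptions 2.1.1 and 3.2.1 hold, with $\hat L^k=o_p(n^{2m/(2m+k)})$. Let $\hat c$ be any measurable function of the sample with values in a fixed compact subset of $(0,\infty)$, and fix $\tau\in(0,1)$. Let $\hat g_1$ and $\hat g_2$ use the kernel $\hat K$ and the window widths*

$$\gamma_1=\hat cn^{-1/(2m+k)},\qquad\gamma_2=\hat cn^{-\tau/(2m+k)}.$$

*Put $\theta_n=(\gamma_1/\gamma_2)^m$ and $\tilde g=(\hat g_1-\theta_n\hat g_2)/(1-\theta_n)$, and let $\hat s_1$ be the standard error of $\hat g_1$ from (2.1.4). Then (2.3.7) holds with $T_n(x)$ replaced by $[\tilde g(x)-g(x)]/\hat s_1(x)$.*

*Proof.* Both window widths satisfy (3.1.2), and both satisfy the first condition in (2.3.1) if $\rho_n\to0$ slowly. Since $n\gamma_2^{2m+k}\to\infty$, Theorem 3.1.1, (2.3.3), and (3.2.1) give

$$\hat g_2-g=\gamma_2^m[B_{\hat K}/h+o_p(1)].$$

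Hence

$$(1-\theta_n)(\tilde g-g)=\hat g_1-g_{\hat K,\gamma_1}+o_p(\gamma_1^m).$$

Because $\theta_n\to0$ and $\gamma_1^m=O_p(\hat s_1)$, the new statistic satisfies (2.3.4). ■

Thus one may fit $o(n^{2m/(2m+k)})$ kernel parameters, by cross-validation or otherwise, and keep a centered normal limit at the rate $n^{m/(2m+k)}$ at most points. If the regressors have a finite nonsingular variance matrix, the cross-validated estimator (5.2.9) of Bierens (1987) is a special case with $\hat L=e$ and $c_0$ large.

## 4 Time series

The martingale property of the errors is already part of Assumption 2.1.1. It remains to verify admissibility. Part (II) below treats the dependence structure used by Bierens (1987, Section 4), under which $(x_t)$ need not be mixing.

**Theorem 4.1.** *Let Assumption 2.1.1 hold and let $\delta_n\to0$. In either of the following cases $\delta_n$ is admissible, so that Theorems 2.3.1 and 2.3.2 apply with the center $\bar g$.*

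*(I) The maximal correlations between $(y_0,x_0)$ and $(y_l,x_l)$ are summable over $l\ge1$, and $n\delta_n^k\to\infty$.*

*(II) There is a strictly stationary $\phi$-mixing process $(w_t)$ with $\sum_l\phi(l)^{1/2}<\infty$ such that $u_t$ is a component of $w_t$ and, for some $c>0$,*

$$\sup_tE|x_t-E(x_t\mid w_t,\dots,w_{t-l})|^2=O(e^{-cl}).$$

*Moreover, $h$ is bounded and $n\delta_n^k/\log n\to\infty$.*

*Proof.* In case (I) the variance of the average in (2.1.1) is at most $CP(x_1\in I)/n$, so (3.1.1) applies.

In case (II), let $x_t'=E(x_t\mid w_t,\dots,w_{t-l})$, where $l=O(\log n)$ is so large that $P(|x_t-x_t'|>1/n)\le1/n$. As $h$ is bounded, $x_t$ lies within $1/n$ of the boundary of $I$ with probability $O(1/n)$. Hence

$$P[1_I(x_t)\ne1_I(x_t')]=O(1/n)$$

uniformly in $I$ and $t$.

The variables $a_t1_I(x_t')$ are functions of $w_{t-l},\dots,w_t$. At lag $j>l$ their correlation is at most $2\phi(j-l)^{1/2}$ in modulus (Billingsley 1968, p. 170). Their average therefore has variance at most $C(l+1)[P(x_1\in I)+1/n]/n$. So the ratio in (2.1.1) is $O(\sqrt{\log n/(n\delta_n^k)})$. ■

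## 5 How freely the kernel can be chosen

In this section the $x_t$ are i.i.d. uniform on $[-1,1]^k$, and the $y_t=u_t$ are i.i.d. standard normal and independent of the regressors. Thus $g=0$ and there is no bias. We take $c_0$ larger than a constant depending only on $k$. Let

$$K_{(0)}(z)=\prod_{l=1}^k(1-|z^{(l)}|)^+$$

be the triangular kernel.

### 5.1 The logarithmic condition

**Theorem 5.1.1.** *Let $\gamma_n>0$, $L_n\ge e$, and $\rho_n\in(0,1]$ be nonrandom, with $\gamma_n/\rho_n\to0$ and $n(\gamma_n/L_n)^k\to\infty$. If*

$$\liminf_{n\to\infty}\frac{\gamma_n^k\log L_n}{\rho_n^k}>0,$$

*then in the above model there is a selection rule with $\hat\gamma=\gamma_n$, $\hat L=L_n$, and $\hat K$ a symmetric probability density on $[-1,1]^k$, such that*

$$\liminf_{n\to\infty}\int_Q\Delta_n(\rho_nz)\,dz>0.$$

The case $\rho_n\to0$ shows that the first condition in (2.3.1) is sharp. The case $\rho_n=1$ does the same for (2.3.6).

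*Proof.* We drop the index $n$. Choose $c_1\in(0,1)$ such that

$$d=\lfloor\exp(c_1\rho^k/\gamma^k)\rfloor\le L$$

for large $n$. For a small constant $\kappa\in(0,1)$, to be fixed later, put

$$\ell=\lfloor(\kappa\log d)^{1/k}\rfloor,\qquad A=\ell Q,\qquad N=|A|\sim\kappa\log d.$$

Then $\ell\to\infty$, $\gamma A\subset\rho Q$, and $|\gamma A|/|\rho Q|\to\kappa c_1$. It suffices to bound the average of $\Delta_n$ over $\gamma A$ away from zero.

Let $z_t=x_t/\gamma$. These points have intensity $\mu=n(\gamma/2)^k$ near $A$, and $\mu/d\to\infty$. For $p=1,\dots,d$, put

$$K_{(p)}(z)=K_{(0)}(z)[1+\cos(2\pi pz^{(1)})],\qquad F_p(z)=\mu^{-1/2}\sum_tu_tK_{(p)}(z-z_t).$$

The Fourier transform of the triangular density vanishes at the nonzero integer frequencies. Hence $K_{(p)}\in\mathcal K(L)$ and $\int K_{(p)}(z)\cos(2\pi pz^{(1)})\,dz=\frac12$. It follows that

$$Y_p=\int_AF_p(z)\cos(2\pi pz^{(1)})\,dz=\mu^{-1/2}\sum_tu_t\psi_p(z_t),$$

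where $\psi_p(z)=\frac12\cos(2\pi pz^{(1)})$ on $A'=(\ell-2)Q$. The rule selects the index $\hat p$ that maximizes $Y_p$.

For $p\ne p'$ we have $\int_{A'}(\psi_p-\psi_{p'})^2=|A'|/4$. By Chernoff's inequality, the following two statements hold except with probability $O[(N+d^2)e^{-\mu/C}]=o(1)$:

(a) $\mu^{-1}\sum_t1_{A'}(z_t)[\psi_p(z_t)-\psi_{p'}(z_t)]^2\ge|A'|/8$ for all $p\ne p'$.

(b) Every unit lattice cube within distance 1 of $A$ contains at most $2\mu$ of the $z_t$.

Condition on such a design. From here on the constants depend only on $k$.

Sudakov's inequality states that $d$ centered jointly normal variables with mutual $L^2$ distances at least $\sigma$ have expected maximum at least $\sigma\sqrt{\log d}/C$ (Boucheron et al. 2013, Theorem 13.4). So (a) gives $E\max_pY_p\ge\sqrt{N\log d}/C$. Let $z$ be uniform on $A$ and independent of the data, and put $V=|F_{\hat p}(z)|$. Then

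$$EV\ge N^{-1}E\max_pY_p\ge\kappa^{-1/2}/C. \tag{5.1.1}$$

By (b) and the Cauchy-Schwarz inequality, $F_p(z)^2\le C\sum_tu_t^2K_{(p)}(z-z_t)$ on $A$. Hence $\|F_p\|_{L^2(A)}$ is a $C$-Lipschitz function of $(u_1,\dots,u_n)$. By (b) again, its second moment is at most $CN$. Inequality (2.2.2) and a union bound give

$$EV^2\le N^{-1}E\max_p\|F_p\|^2_{L^2(A)}\le C(N+\log d)/N\le C/\kappa. \tag{5.1.2}$$

The Paley-Zygmund inequality now gives $P(V\ge c_2\kappa^{-1/2})\ge c_3$, with $c_2,c_3>0$ independent of $\kappa$.

We now remove the conditioning and studentize. Since $0\le K_t\le2$ and $\hat g$ is the weighted mean of the $u_t$,

$$\sum_t(u_t-\hat g)^2K_t^2\le2\sum_tu_t^2K_t\le4\sum_tu_t^21(|z-z_t|<1).$$

The right side has mean $2^{k+2}\mu$, and the left side is positive with probability tending to one. By Markov's inequality there is a constant $c_4>0$, independent of $\kappa$, such that for large $n$

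$$P\left[|T_n(\gamma z)|\ge c_4\kappa^{-1/2}\right]\ge c_3/2.$$

Choose $\kappa$ so small that the corresponding normal probability is at most $c_3/4$. Then the average of $\Delta_n$ over $\gamma A$ is at least $c_3/8$. ■

### 5.2 The exceptional points

Finally, Theorem 2.3.2 cannot be strengthened to convergence almost everywhere. We use the snooping effect studied by Armstrong and Kolesár (2018), applied at a point that moves with $n$.

**Theorem 5.2.1.** *Let $\gamma_n\to0$ and $n\gamma_n^k\to\infty$. In the above model there is a selection rule with $\hat K=K_{(0)}$ and $\hat\gamma\in\{\gamma_n,2\gamma_n\}$ such that $\limsup_n\Delta_n(x)>0$ for every $x\in Q$.*

*Proof.* For each $j$, as $n$ runs through $[2^{jk},2^{jk+1})$, let $p_n$ run through the centers of the cubes in $\mathcal D_j$. Put $p_n=0$ for all other $n$. Select the window width that gives the larger statistic at $p_n$.

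For every $x\in Q$ there is a subsequence along which $|x-p_n|=O(n^{-1/k})=o(\gamma_n)$. For each of the two widths, the statistics at $x$ and $p_n$ then differ by $o_p(1)$, because $K_{(0)}$ is Lipschitz with compact support. By the central limit theorem, the two statistics at $x$ converge jointly to standard normal variables $Z_1,Z_2$ with correlation less than 1. So $T_n(x)$ converges along the subsequence to $\max(Z_1,Z_2)$, which has positive mean. ■

## Appendix

**A Brownian representation.** Let (2.2.7) hold. We use the Skorokhod embedding for martingales; compare Hall and Heyde (1980, Theorem A.1). Take a Brownian motion $W$ whose filtration $(\mathcal G_s)$ contains auxiliary independent uniform variables at time zero, and put $\tau_0=0$. At time $\tau_{t-1}$, draw $z_t$ from its conditional law given the past. Then embed the conditional law of $\beta_t$ by a randomized two-sided exit time $\tau_t$.

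The resulting sequence has the law of $(\beta_t,z_t)$, each $z_t$ is $\mathcal G_{\tau_{t-1}}$-measurable, and

$$\beta_t=W_{\tau_t}-W_{\tau_{t-1}},\qquad E(\tau_t-\tau_{t-1}\mid\mathcal G_{\tau_{t-1}})=E(\beta_t^2\mid\mathcal G_{\tau_{t-1}}). \tag{A.1}$$

Put $X_s=z_t$ on $(\tau_{t-1},\tau_t]$. For bounded Borel $\varphi$,

$$\int\varphi\,d\nu=\int_0^{\tau_n}\varphi(X_s)\,dW_s,\qquad E\int_0^{\tau_n}\varphi(X_s)\,ds=\sum_tE\beta_t^2\varphi(z_t). \tag{A.2}$$

Lemmas 2.2.2 and 2.2.4 concern only the law of the sequence, so we may work with this representation.

**Fourier expansion on a cube.** Let $w$ be Lipschitz and vanish for $|z|\ge r$. Let $D$ be a cube with side $\sigma\ge2r$, and put

$$a_\omega=\sigma^{-k/2}\int w(z)\bar e_\omega(z/\sigma)\,dz,\qquad\nu_{D,\omega}=\int_D\bar e_\omega(z/\sigma)\,\nu(dz). \tag{A.3}$$

By Parseval's identity, $\sum|a_\omega|^2=\int w^2$ and $\sum|\omega|^2|a_\omega|^2\le C\sigma^2\int|\nabla w|^2$.

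At points of $D$ at distance at least $r$ from its boundary, convolution with $w$ agrees with periodic convolution on $D$. Thus, for almost all such points,

$$w*\nu(z)=\sigma^{-k/2}\sum_\omega a_\omega\nu_{D,\omega}e_\omega(z/\sigma). \tag{A.4}$$

The right side has $L^2(D)$ norm $(\sum|a_\omega\nu_{D,\omega}|^2)^{1/2}$, and its $L^1(D)$ norm is at most $\sigma^{k/2}$ times this quantity. To bound such norms, define

$$\|a\|_j^2=\sum_\omega|a_\omega|^2\left[1+N_j^{-1}\log(2+|\omega|)\right].$$

**Lemma A.** *Let $X$, $\Theta$, and $\theta_{j,\omega}$, for $j\ge0$ and $\omega\in Z^k$, be progressively measurable processes with $|\theta_{j,\omega}|\le\Theta$ and $E\int_0^\infty\Theta^2ds\le\eta$. For each $j$, let $\mathcal P_j$ be a family of at most $N_j$ disjoint Borel sets, and put*

$$M_{j,D,\omega}=\int_0^\infty1_D(X)\theta_{j,\omega}\,dW.$$

*There is a random variable $Z\ge0$ with $EZ\le C\sqrt\eta$ such that, simultaneously for all $j$ and $a$,*

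$$N_j^{-1/2}\sum_{D\in\mathcal P_j}\Big(\sum_\omega|a_\omega M_{j,D,\omega}|^2\Big)^{1/2}\le Z\|a\|_j. \tag{A.5}$$

*The constant $C$ depends only on $k$.*

*Proof.* We use the method of mixtures; see de la Peña, Klass, and Lai (2004). By scaling, and by separating real and imaginary parts, we may assume that $\eta=1$ and that the integrands are real. Put $q=\int\Theta^2ds$ and $q_D=\int1_D(X)\Theta^2ds$.

Fix $j$ and $\omega$, and let $p_D\le q_D$ be the quadratic variation of $M_D=M_{j,D,\omega}$. The integrands for different $D$ have disjoint supports, so for all real $\lambda_D$,

$$E\exp\sum_D\left(\lambda_DM_D-\tfrac12\lambda_D^2p_D\right)\le1.$$

Integrating over independent $N(0,N_j)$ variables $\lambda_D$ gives

$$E\prod_D(1+N_jp_D)^{-1/2}\exp\frac{M_D^2}{2(p_D+1/N_j)}\le1.$$

Therefore $V_{j,\omega}=\sum_DM_D^2/(q_D+1/N_j)$ satisfies $E\exp[(V_{j,\omega}-N_jq)/2]\le1$. Consequently

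$$U=\sum_{j,\omega}2^{-j}(2+|\omega|)^{-k-1}\exp[(V_{j,\omega}-N_jq)/2]$$

has mean at most $C$. Bounding each term by $U$ and taking logarithms, we find

$$V_{j,\omega}/N_j\le C(1+q+U)\left[1+N_j^{-1}\log(2+|\omega|)\right].$$

By the Cauchy-Schwarz inequality, the left side of (A.5) is at most

$$\Big[\sum_D(q_D+1/N_j)\Big]^{1/2}\Big[\sum_\omega|a_\omega|^2V_{j,\omega}/N_j\Big]^{1/2}\le C(1+q+U)\|a\|_j.\qquad■$$

In what follows, $\psi$ is a fixed Lipschitz function with values in $[0,1]$ that equals 1 for $|z|\le\frac12$ and 0 for $|z|\ge1$.

**Proof of Lemma 2.2.2.** Write $w=\sum_{l\ge0}w_l$, where $w_0=w\psi(\cdot/b)$ and, for $l\ge1$,

$$w_l(z)=w(z)\left[\psi\big(z/(2^lb)\big)-\psi\big(z/(2^{l-1}b)\big)\right].$$

Then $w_l$ vanishes for $|z|\ge2^lb$. Let $\sigma$ be the integer power of 2 in $[2^{l+2}b,2^{l+3}b)$. The coefficients (A.3) of $w_l$ satisfy

$$\sum|a_\omega|^2\le C2^{-l(k+4)},\qquad\sum|\omega|^2|a_\omega|^2\le C(2^lL)^22^{-l(k+4)}.$$

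Since $\log(2+|\omega|)\le\log(3\cdot2^lL)+|\omega|^2/(2^lL)^2$ and $b^k\log L\le1$, we have

$$\sum|a_\omega|^2\log(2+|\omega|)\le C2^{-l(k+4)}(l+\log L),\qquad\sigma^k\log L\le C2^{lk}. \tag{A.6}$$

First let $\sigma=2^{-j}\le1$. Then (A.6) gives $\|a\|_j\le C2^{-2l}$. Double each cube of $\mathcal D_{j+1}$ about its center. The doubled cubes lie in $\{|z|\le1\}$ and split by parity into $2^k$ families of $N_j$ disjoint cubes. Formula (A.4) for a doubled cube is valid on the original one.

Apply Lemma A to each parity class, with $\Theta_s=1(s\le\tau_n,|X_s|\le1)$. This gives

$$\int_Q|w_l*\nu|\le C2^{-2l}Z,$$

where $Z$ does not depend on $w$ or $l$, and $EZ\le C\sqrt\eta$.

Next let $\sigma\ge2$. Then (A.4) holds on $Q$ for the single cube $D=\sigma Q$. Lemma A with $j=0$ gives $\int_Q|w_l*\nu|\le Z_\sigma\|a\|_0$, where $EZ_\sigma\le C\sqrt\eta\,\sigma^{(k+1)/2}$. Since $b\le1$, we have $\sigma\le2^{l+3}$. So (A.6) gives

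$$\|a\|_0\le C\sqrt{l+1}\,2^{-2l}\sigma^{-k/2}\le C\sqrt{l+1}\,2^{-l}\sigma^{-k/2-1}.$$

The variable $Z'=\sum_{\sigma=2,4,8,\dots}\sigma^{-k/2-1}Z_\sigma$ has mean at most $C\sqrt\eta$. Summing over $l$ yields $\int_Q|w*\nu|\le C(Z+Z')$ for all $w\in\mathcal W$. ■

**Proof of Lemma 2.2.3.** As $\mathcal A_n$ is nonempty, $\delta_n/\rho_n\to0$. Choose $J=J_n$ with $\delta_n/2<2^{-J}\rho_n\le\delta_n$, and call the cubes $I\in\mathcal D_J$ *cells*. On $\mathcal A_n$ we have

$$L2^{-J}/b\le\epsilon_n. \tag{A.7}$$

Let $\mu_n$ be the measure with mass $a_t/(n\rho_n^k)$ at $z_t$, minus $\bar a$ times Lebesgue measure. We claim that

$$\sum_{I\in\mathcal D_J}E|\mu_n(I)|\to0. \tag{A.8}$$

Regularity of $x_0$ gives $\sum_I|E\mu_n(I)|\to0$. This settles the case $a_t=[g(x_t)-g_0]^2$, in which $\mu_n\ge0$. For $a_t=1$, the fluctuations are controlled by summing (2.1.1) over the cells. For $a_t=u_t^2$, do the same with $\min(u_t^2,M)$ and control the remainder by (2.1.2).

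With $H_b=b^{-k}H(\cdot/b)$, we must bound $H_b*\mu_n$. For $z\in\theta Q$ and $z'\notin Q$,

$$|H_b(z-z')|\le C_\theta b^3(1+|z'|)^{-k-3}.$$

Since $E|\mu_n|(\{|z'|\le r\})\le Cr^k$ for $r\ge1$, the mass outside $Q$ contributes $O(\epsilon_n^{6/k})$ to the expected supremum.

Inside $Q$, move all mass to the centers of the cells. Since $\int|\nabla H|\le CL$, (A.7) shows that this changes the convolution by at most $C\epsilon_n|\mu_n|(Q)$ in $L^1$. The resulting convolution has $L^1$ norm at most $C\sum_I|\mu_n(I)|$. The lemma follows from (A.8). ■

**Proof of Lemma 2.2.4.** Use the Brownian representation with $\beta_t=u_t/\sqrt{n\rho_n^kv_0}$, and the cells just defined. Then

$$S_n=w*\nu,\qquad w=b^{-k/2}K(\cdot/b)\Big/\Big(\int K^2\Big)^{1/2}.$$

By regularity, the hypothesis of Lemma 2.2.2 holds with $\eta\le C$. We proceed in four steps.

*Step 1: occupation times.* Let $O_I=\int_0^{\tau_n}1_I(X_s)\,ds$. We show that

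$$\eta_n=\sum_{I\in\mathcal D_J}E\big|O_I-|I|\big|\to0. \tag{A.9}$$

Put $\pi_t=n\rho_n^kv_0(\tau_t-\tau_{t-1})$. By Brownian scaling, $u_t$ is the value of a Brownian motion at the stopping time $\pi_t$. Let $E'$ and $P'$ denote conditioning on $\{z_t\in Q\}$, an event in $\mathcal G_{\tau_{t-1}}$ of probability $[h_0+o(1)]\rho_n^k$. Optional stopping gives

$$E'(\pi_t-M)^+\le E'[u_t^21(\pi_t>M)],\qquad P'(\pi_t>M)\le E'u_t^2/M.$$

By (2.1.2) the variables $u_t^2$ are uniformly integrable under $P'$, uniformly in $t$ and large $n$. Hence so are the $\pi_t$, and so are the differences $\Gamma_t=\pi_t-u_t^2$.

By (A.1), the $\Gamma_t1_I(z_t)$ are martingale differences. Truncating $\Gamma_t$ at $M$ and recentering conditionally gives

$$\sum_IE\Big|\sum_t\Gamma_t1_I(z_t)\Big|\le M\sqrt{nN_JP(z_1\in Q)}+2\sum_tE|\Gamma_t|1(|\Gamma_t|>M,\ z_t\in Q).$$

Divide by $n\rho_n^k$. The first term becomes $O(M/\sqrt{n\delta_n^k})$, and the second is uniformly small for large $M$. Together with (A.8) for $a_t=u_t^2$, this proves (A.9).

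*Step 2: Gaussian cell sums.* The following construction is a form of the time-change argument of Knight (1971). After time $\tau_n$, let $X$ rest at the center of each cell $I$ in turn for a time $|I|$, and then leave $Q$ for good.

Let $\chi_s=1$ if $X_s$ lies in a cell $I$ in which $X$ has so far spent less time than $|I|$, and let $\chi_s=0$ otherwise. Put

$$G_I=\int_0^\infty\chi\,1_I(X)\,dW.$$

These integrals have zero covariations and nonrandom total quadratic variations $|I|$. The bounded exponential martingale associated with $i\sum\lambda_IG_I$ therefore shows that they are independent $N(0,|I|)$ variables. Moreover, with $\chi^0_s=1(s\le\tau_n,X_s\in Q)$,

$$E\int(\chi-\chi^0)^2ds=\eta_n,\qquad\int\chi^2ds=1. \tag{A.10}$$

Let $c_I$ be the center of $I$. For $j<J$ and $D\in\mathcal D_j$, put

$$G_{D,\omega}=\sum_{I\subset D}G_I\bar e_\omega(2^jc_I).$$

By orthogonality of the discrete Fourier basis, the variables $\xi_{D,\omega}=N_j^{1/2}G_{D,\omega}$ with $|\omega|<2^{J-j-1}$ have the joint law required in Lemma 2.2.1, with $N=N_j$. Furthermore,

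$$\nu_{D,\omega}-G_{D,\omega}=\int1_D(X)\theta_{j,\omega}\,dW,\qquad|\theta_{j,\omega}|\le|\chi-\chi^0|+C|\omega|2^{j-J}\chi. \tag{A.11}$$

*Step 3: blocks and frequencies.* Fix $R\ge2$. From now on $C$ may depend on $\lambda$, but not on $R$, on $n$, or on the triple in $\mathcal A_n$.

Given a triple, put $w_R=w\psi(\cdot/(Rb))$, and define $j$ by $R^2b\le2^{-j}<2R^2b$. Let $a$ be the coefficients (A.3) of $w_R$ for $\sigma=2^{-j}$, and let $a'_\omega=a_\omega1(|\omega|\le R^3L)$. By (2.2.8) and (A.7),

$$N_j\ge(2R^2)^{-k}\epsilon_n^{-2}\log L,\qquad R^3L\le R\epsilon_n2^{J-j}. \tag{A.12}$$

Define

$$d_j=\exp(\epsilon_nN_j),\qquad\Lambda_j=\left\{\omega:\ |\omega|\le R\epsilon_n2^{J-j},\ (2|\omega|+1)^k\le d_j\right\}.$$

The set $\Lambda_j$ has at most $d_j$ elements and depends on the triple only through $j$. By (A.12),

$$\log d_j\ge(2R^2)^{-k}\epsilon_n^{-1}\log L,\qquad\log d_j\ge(2R^2)^{-k/2}\sqrt{N_j}.$$

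Hence, for large $n$ and all triples, we have $0<j<J$, $3\le N_j\le d_j\le e^{N_j}$, $\log(2+R^3L)\le N_j$, and

$$\{|\omega|\le R^3L\}\subset\Lambda_j\subset\{|\omega|<2^{J-j-1}\}.$$

Also $\sum|\omega|^2|a_\omega|^2\le CR^4L^2$ and $\int(w-w_R)^2\le C/R^2$. Since $y^{-2}\log(2+y)$ decreases in $y$, it follows that

$$\|a-a'\|_j\le C/R,\qquad\|a'\|_j\le C,\qquad1-C/R\le\|a'\|\le1. \tag{A.13}$$

*Step 4: comparison.* We modify $S_n=w*\nu$ four times. Each time we bound the expected supremum, over $\mathcal A_n$, of the change in $\int_Qf_ne^{i\lambda S_n}dz$.

(i) Replace $w$ by $w_R$. By (2.1.3), $w-w_R$ is $C/R$ times a member of $\mathcal W$. By Lemma 2.2.2 the change is at most $C/R$.

(ii) On each $D\in\mathcal D_j$, replace $w_R*\nu$ by the right side of (A.4). The two differ only within distance $Rb$ of the boundaries of the cubes, a set of measure at most $2k/R$. The change is at most $4k/R$.

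(iii) Replace $a$ by $a'$. By Lemma A with $\Theta=\chi^0$, and by (A.13), the change is at most $C/R$.

(iv) Replace $\nu_{D,\omega}$ by $G_{D,\omega}$. Apply Lemma A to (A.11), setting $\theta_{j,\omega}=0$ unless $j<J$ and $\omega\in\Lambda_j$, and taking $\Theta=|\chi-\chi^0|+CR\epsilon_n\chi$. By (A.10) and (A.13), the change is at most $C(\sqrt{\eta_n}+R\epsilon_n)$.

Now identify $Q$ with $\Omega$ by the measure-preserving map that sends $z\in D$ to $(D,\,2^jz\bmod1)$. The function obtained after the four modifications is exactly $F_{a'}$.

For each value of $j$ that occurs, apply Lemma 2.2.1 with $N=N_j$, $d=d_j$, $\Lambda=\Lambda_j$, and $\kappa=|\lambda|+1$. By (A.12), the probability that any of these applications fails is at most $\sum_jC/N_j=o(1)$, where the sum runs over those values of $j$. Outside this event, for all triples,

$$\left|\left\langle f_n\left(e^{i\lambda F_{a'}}-e^{-\lambda^2\|a'\|^2/2}\right)\right\rangle\right|\le C\sqrt{\epsilon_n}.$$

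By (A.13), replacing $\|a'\|$ by 1 costs at most $C/R$. Thus the upper limit of the expectation in the lemma is at most $C/R$. Letting $R\to\infty$ completes the proof. ■
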